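# A Sharp Width Threshold for Well-Conditioned Rank-One Burer-Monteiro Tensor Optimization from Small Random Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Li proved that factored gradient descent on third-order tensors converges locally for well-conditioned convex objectives. For least squares with an orthogonal target, they also proved that the rank-one landscape has no spurious local minima. We determine the cost of replacing their warm start by a small random start when the objective is general and its minimizer is a symmetric $n\times n\times n$ tensor of rank one. Let $c_\kappa=(\kappa-1)/\sqrt{48\kappa}$.

For every fixed $\kappa>1$, every $c<c_\kappa$ and all large $n$, we construct a convex quadratic of condition number at most $\kappa$ on which gradient descent with $k$ columns stays near the zero tensor forever, with probability at least $1-ke^{-c\sqrt n}$. This holds for Gaussian initialization of scale at most $k^{-1/3}n^{-O(1)}$ and every constant stepsize up to the inverse smoothness.

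Conversely, let $\kappa$ be below an absolute constant $\kappa_0>1$, and let $k\ge e^{c\sqrt n}$ with $c>c_\kappa$. Then for each objective in the class, with high probability, gradient descent with a small constant stepsize passes arbitrarily close to the minimizer as the initialization scale tends to zero. In this regime the worst-case critical width is $\exp((c_\kappa+o(1))\sqrt n)$.

## 1 Introduction

Low-rank tensors model multi-way data throughout machine learning and signal processing (Sidiropoulos et al. 2017). Fitting such a model usually means minimizing a convex function $f(T)$ subject to a bound on the CP rank of $T$. The constraint is hard to handle directly, so one commonly writes $T$ as a sum of rank-one terms and runs gradient descent on the factors. This work asks how many terms are needed when the factors start at small random values.

### 1.1 Randomly Initialized Burer-Monteiro Tensor Optimizations

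Following Li and Li (2022), we consider symmetric third-order tensors and the problem
$$
\operatorname*{minimize}_{U=[u_1\cdots u_k]\in\mathbb R^{n\times k}} f(U\circ U\circ U),\qquad U\circ U\circ U=\sum_{j=1}^k u_j^{\otimes3}.
$$
We call $k$ the *width*. Gradient descent with stepsize $\eta$ and initialization scale $\epsilon$ is
$$
U^{i+1}=U^i-\eta\nabla_U f(U^i\circ U^i\circ U^i),\qquad u_j^0=\epsilon g_j/\sqrt n, \tag{1}
$$
where $g_1,\dots,g_k$ are independent standard Gaussian vectors. We write $T_i=U^i\circ U^i\circ U^i$.

Li and Li prove two theorems. Their local theorem covers general well-conditioned $f$ and needs a warm start. Their global theorem needs no warm start, but covers only $k=1$ and $f(T)=\|T-T^\star\|^2$ with $T^\star$ orthogonally decomposable. One would like to combine the two, perhaps by taking the condition number close to 1 or by adding columns. We show that, from a small random start, no fixed condition number above 1 and no polynomial width suffice, even when $T^\star$ has rank one.

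### 1.2 Related Work

**Burer-Monteiro Parameterization Method.** For the matrix factorization of Burer and Monteiro (2003), good conditioning does give global guarantees. Zhang (2022) shows that there are no spurious local minima if the condition number satisfies $\kappa<3$, or if the width exceeds $(\kappa-1)^2/4$ times the true rank. In both cases the width must be at least the true rank. Small initialization also succeeds for overparameterized matrix sensing under restricted isometry (Li, Ma, and Zhang 2018; Stöger and Soltanolkotabi 2021).

**Tensor Decomposition and Random Initialization.** The closest work is that of Wang et al. (2020), on least squares. They prove that a modified gradient method with re-initialization succeeds at width polynomial in the rank and logarithmic in $n$. They also prove that lazy training needs width $\Omega(n^2)$ at order three. Finally, they construct a target of higher rank with a spurious local minimum at which all columns are parallel. The trap in our construction is a local minimum of their type. Our task is to make almost every small random start reach it, for a rank-one target. Wu and Zhou (2022) prove lower bounds for a different method, power iteration on random overcomplete tensors.

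We use two other known ideas. First, the partial trace of a tensor acts strongly on a random vector. This is exploited in tensor PCA by Hopkins et al. (2016) and Anandkumar et al. (2017), and trace-like tensors serve as adversarial noise for the power method in Wang and Anandkumar (2016). Second, columns started near zero grow one at a time, as studied by Razin, Maman, and Cohen (2021) and Ge et al. (2021).

### 1.3 Main Contributions and Organization

For a condition number $\kappa>1$, put
$$
\tau=\frac{\kappa-1}{2\sqrt\kappa},\qquad c_\kappa=\frac{\tau}{\sqrt{12}}=\frac{\kappa-1}{\sqrt{48\kappa}}.
$$
Theorem 1 gives, for each $c<c_\kappa$, one quadratic objective with a rank-one minimizer on which (1) fails from small initialization with probability at least $1-ke^{-c\sqrt n}$. Theorem 2 shows that the constant $c_\kappa$ is exact when $\kappa$ is below an absolute constant $\kappa_0>1$, the stepsize is small, and $\epsilon\to0$. It applies to every objective in the class, quadratic or not.

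For comparison, in the same limit least squares succeeds with probability at least $1-2^{-k}$ in every dimension. We know of no earlier result that determines the required width for general objectives.

**Organization.** Section 2 states the lower bound and describes the construction. Section 3 states and proves the upper bound, and Section 4 concludes. The lower bound is proved in the appendices.

## 2 Failure Below the Threshold

We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the Frobenius norm of a tensor. We identify a symmetric tensor $S$ with the cubic form $S(u)=\langle S,u^{\otimes3}\rangle$, and set
$$
S[u]=S(u,u,\cdot)=\tfrac13\nabla S(u),\qquad\text{so that}\quad |S[u]|\le\|S\|\,|u|^2 .
$$
One step of (1) is then $u_j^+=u_j+3\eta S[u_j]$, where $S=-\nabla f(T)$.

**Definition 1.** The class $\mathcal F_n(\kappa)$ consists of the functions on symmetric $n\times n\times n$ tensors that are 1-strongly convex, have a $\kappa$-Lipschitz gradient, and are minimized at $T^\star=(u^\star)^{\otimes3}$ for some unit vector $u^\star$.

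These functions satisfy the restricted strong convexity and smoothness condition of Li and Li at every rank, with $m=1$ and $M=\kappa$. Their three assumptions on the true factors hold trivially at rank one. Only the warm start is missing.

### 2.1 Main Results

**Theorem 1.** *Fix $\kappa>1$ and $0<c<c_\kappa$. There is a constant $C$ such that, for all sufficiently large $n$, some quadratic $f\in\mathcal F_n(\kappa)$ has the following property. For every width $k\ge1$, stepsize $0<\eta\le1/\kappa$ and scale $\epsilon>0$ with $k\epsilon^3\le n^{-C}$, the iterates (1) satisfy*
$$
\|T_i\|\le n^{-1/2}\quad\text{for all } i\ge0
$$
*with probability at least $1-ke^{-c\sqrt n}$. On this event, $\|T_i-T^\star\|\ge1-n^{-1/2}$ for all $i$.*

The same $f$ serves for all $k$, $\eta$ and $\epsilon$. The permitted scale is within a polynomial factor in $n$ of the mean-field scale $k^{-1/3}$, even when $k$ is superpolynomial.

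### 2.2 The Construction

Write $u=(w,z)$ and $z=(s,y,x)$, where $w,s,y\in\mathbb R$, $x\in\mathbb R^d$ and $d=n-3$. Choose $\tau'\in(0,\tau)$ and $\zeta\in(0,\frac12)$ with $(1-\zeta)^2\tau'>\sqrt{12}\,c$. Let $0<\mu\le1/128$ be a small constant, and put
$$
h=\tau'/\sqrt{3d},\qquad a=h^{5/4}.
$$
Define five tensors by their cubic forms:
$$
Y=y^3,\qquad Z=\sqrt{3/d}\;y|x|^2,\qquad W=w^3,\qquad V=24\mu\,ws^2,
$$
$$
G=w^3+12\mu\,ws^2+3\mu(s-w)|x|^2-3\mu\,wy^2 .
$$
The tensors $Y,Z,W$ are orthonormal. Let $B_0$ act in the basis $Y,Z$ by the matrix
$$
\begin{pmatrix}1&-\tau'\\-\tau'&1+2\tau'^2\end{pmatrix},
$$
and as the identity on the orthogonal complement of their span. Its condition number is $(\sqrt{1+\tau'^2}+\tau')^2$, which is less than $(\sqrt{1+\tau^2}+\tau)^2=\kappa$. Define the self-adjoint operator
$$
BT=B_0T+a\big(\langle Y,T\rangle G+\langle G,T\rangle Y\big)+\langle W,T\rangle V+\langle V,T\rangle W .
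$$

We have $a\|G\|=O(n^{-1/8})$ and $\|V\|\le14\mu$. We can therefore fix $\mu$ so that, for large $n$, $B$ is positive definite with condition number at most $\kappa$. Since $\langle W,BW\rangle=1$, it follows that $\kappa^{-1}I\preceq B\preceq\kappa I$. The objective is
$$
f(T)=\frac{\langle T-Y,\;B(T-Y)\rangle}{2\lambda_{\min}(B)},\qquad T^\star=Y. \tag{2}
$$

Informally, the construction works as follows. Near zero the columns ascend the form $BY=y^3-3hy|x|^2+aG$. The signal coordinate $y$ moves at a rate proportional to $y^2-h|x|^2$, so it is driven negative unless $y>\sqrt h\,|x|$. A Gaussian column meets that condition with probability about $e^{-hn/2}$, which explains the constant $c_\kappa$.

This observation alone gives no bound at large width, because the columns could jointly fit the term $-3hy|x|^2$ and so remove it. The small term $aG$ prevents that. It turns all columns toward the $w$-axis while they are still small. As they fit $aW$, the coupling $V$ reverses the sign of the $ws^2$ term, and the axis becomes a trap.

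## 3 Recovery Above the Threshold

We now show that, for small $\kappa$, no objective has a larger exponent than (2). Say that gradient descent *recovers* $T^\star$ from $g_1,\dots,g_k$ if
$$
\lim_{\epsilon\to0}\ \inf_{i\ge0}\|T_i-T^\star\|=0 .
$$

### 3.1 Main Results

**Theorem 2.** *There is an absolute constant $\kappa_0>1$ with the following property. Fix $1<\kappa\le\kappa_0$, $c>c_\kappa$ and $0<\eta\le10^{-4}$. For every $f\in\mathcal F_n(\kappa)$ and every $k\ge e^{c\sqrt n}$, gradient descent recovers $T^\star$ with probability $1-o(1)$ as $n\to\infty$, uniformly in $f$ and $k$.*

Let $\pi_n(k)$ be the infimum of the recovery probability over $f\in\mathcal F_n(\kappa)$.

**Corollary 1.** *Fix $1<\kappa\le\kappa_0$ and $0<\eta\le10^{-4}$, and let $n\to\infty$.*

1. *If $k\le e^{c\sqrt n}$ for a fixed $c<c_\kappa$, then $\pi_n(k)\to0$.*
2. *If $k\ge e^{c\sqrt n}$ for a fixed $c>c_\kappa$, then $\pi_n(k)\to1$.*
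3. *At the exact rank, $\pi_n(1)=\exp(-(c_\kappa+o(1))\sqrt n)$.*

Thus training $k$ columns together and making $k$ independent rank-one attempts have the same worst-case exponent.

*Proof of Corollary 1.* Part 1 and the upper bound in part 3 follow from Theorem 1, applied with an exponent close enough to $c_\kappa$. Part 2 is Theorem 2.

For the lower bound in part 3, take $c>c_\kappa$ and $k=\lceil e^{c\sqrt n}\rceil$. By Lemma 2 below, with probability at least $1/2$ one of $k$ independent Gaussian vectors is favorable by itself. A single Gaussian vector is therefore favorable with probability at least $1/(2k)$. Now apply Lemma 1 at width one. ∎

### 3.2 Proof of Theorem 2

Let $S_0=-\nabla f(0)$. The function $f-\frac12\|\cdot\|^2$ is convex and $(\kappa-1)$-smooth, so
$$
\|\nabla f(T)-(T-T^\star)\|\le(\kappa-1)\|T-T^\star\|. \tag{3}
$$
Consider the uncoupled flows
$$
\dot v_j=S_0[v_j],\qquad v_j(0)=g_j/\sqrt n, \tag{4}
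$$
and the open convex cone $\mathcal K=\{yu^\star+z:\ z\perp u^\star,\ |z|<y/10\}$.

Call $(g_1,\dots,g_k)$ *favorable* if one of these flows blows up at a finite time, strictly before all the others, and lies in $\mathcal K$ at all times close enough to its blow-up. Theorem 2 follows from two lemmas.

**Lemma 1.** *Let $f\in\mathcal F_n(1.005)$ and $0<\eta\le10^{-4}$. Gradient descent recovers $T^\star$ from every favorable tuple.*

**Lemma 2.** *Under the assumptions of Theorem 2, $(g_1,\dots,g_k)$ is favorable with probability $1-o(1)$.*

For least squares, (4) reads $\dot v=\langle u^\star,v\rangle^2u^\star$. It blows up exactly when $\langle u^\star,v(0)\rangle>0$, so Lemma 1 gives the bound $1-2^{-k}$ quoted in the introduction.

*Proof of Lemma 1.* Fix an accuracy $0<\omega<1/4$. Suppose that $v_1$ blows up first, at time $t_1$. Let $R\ge1$ bound $|v_j(t)|$ for $j\ge2$ and $t\le t_1$. Choose $t'<t_1$ with $v_1(t')\in\mathcal K$ and $\langle v_1(t'),u^\star\rangle>400R$.

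While they remain bounded, the vectors $u_j^i/\epsilon$ follow Euler's scheme for (4), with step $3\eta\epsilon$ and an $O(\epsilon^3)$ error in the vector field. Hence, for small $\epsilon$, there is an iteration at which
$$
u_1\in\mathcal K,\qquad 400R\epsilon\le\langle u_1,u^\star\rangle\le\tfrac14,\qquad |u_j|\le2R\epsilon\quad(j\ge2).
$$
Write $u=u_1$, $y=\langle u,u^\star\rangle$, $\varrho=|u|$ and $\delta=|u-u^\star|$. Consider the next $\lfloor1/(200\eta R\epsilon)\rfloor$ steps, stopping if $\delta\le\omega$. We show by induction that $u\in\mathcal K$, $\delta\le1$, and $|u_j|\le4R\epsilon$ for $j\ge2$.

Under these hypotheses $\|u^{\otimes3}-T^\star\|\le7\delta$. By (3),
$$
-\nabla f(T)=T^\star-u^{\otimes3}+E',\qquad \|E'\|\le7(0.005)\delta+O(\epsilon^3)\le\delta/25 .
$$
In particular $\|\nabla f(T)\|\le8\delta\le8$. Each other column moves by at most $384\eta R^2\epsilon^2$ per step, so its norm stays below $4R\epsilon$. The first column satisfies
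$$
u^+=(1-3\eta\varrho^4)u+3\eta\big(y^2u^\star+E'[u]\big),\qquad |E'[u]|\le y^2/20 .
$$
Both summands lie in $\mathcal K$, so $u^+\in\mathcal K$.

Put $\lambda=y/\varrho\ge0.99$. Then $\delta^2=(1-\varrho)^2+2\varrho(1-\lambda)$, and
$$
\varrho^{-2}\langle u^\star-u,\;y^2u^\star-\varrho^4u\rangle=(1-\varrho)(1-\varrho^3)+(1-\lambda)\big[\varrho^3+\varrho\lambda^2-(1+\lambda)(1-\varrho)\big].
$$
The first term is at least $(1-\varrho)^2$. If $\varrho\ge0.8$, the bracket is at least $\varrho/2$. If $\varrho<0.8$, the bracket is at least $\varrho/2-2$, and $2(1-\lambda)\le\frac34(1-\varrho)^2$. In both cases the right side is at least $\delta^2/4$. Therefore
$$
(\delta^+)^2\le\Big(1-6\eta\big(\tfrac14-\tfrac1{25}\big)\varrho^2+576\eta^2\varrho^4\Big)\delta^2\le(1-\eta\varrho^2)\,\delta^2, \tag{5}
$$
which completes the induction.

While $y\le\frac12$ we have $y^+\ge y+2\eta y^2$, so $1/y$ decreases by at least $\eta$ per step. Thus $y$ passes $\frac12$ within $1/(400\eta R\epsilon)$ steps. At that moment $\delta\le0.51$, and by (5) we have $\varrho\ge0.49$ from then on. After a further number of steps independent of $\epsilon$, (5) gives $\delta\le\omega$.

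For small $\epsilon$ this occurs within the allotted steps, and then $\|T-T^\star\|\le7\omega+O(\epsilon^3)$. Since $\omega$ was arbitrary, the lemma follows. ∎

*Proof of Lemma 2.* Multiplying an initial vector by $\lambda>0$ divides its blow-up time by $\lambda$. Conditioning on the directions of the $g_j$ shows that the finite blow-up times are almost surely distinct. It therefore suffices to find a time by which some column blows up, and by which no column can blow up outside $\mathcal K$.

**Step 1: the shape of $S_0$.** For $f\in\mathcal F_n(\kappa)$, Theorem 2.1.12 of Nesterov (2004) states that
$$
(1+\kappa)\langle\nabla f(X)-\nabla f(X'),X-X'\rangle\ge\kappa\|X-X'\|^2+\|\nabla f(X)-\nabla f(X')\|^2 .
$$
Taking $X=T^\star$ and $X'=0$ gives
$$
\langle S_0,T^\star\rangle\ge\frac{2\sqrt\kappa}{1+\kappa}\|S_0\|=\frac{\|S_0\|}{\sqrt{1+\tau^2}} .
$$
Let $e$ maximize $S_0$ on the unit sphere, with value $\chi\ge\langle S_0,T^\star\rangle\ge1$. Then
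$$
S_0=\chi(e^{\otimes3}+E),\qquad E[e]=0,\qquad\|E\|\le\tau .
$$
By (3), $\langle e,u^\star\rangle^3\ge2-\kappa$. We take $\kappa_0\le1.001$, so the angle between $e$ and $u^\star$ is below $0.03$.

Let $b=\sum_lE(e_l,e_l,\cdot)$ be the partial trace of $E$, where $(e_l)$ is the standard basis. We have the orthogonal decomposition
$$
E(u)=\frac{3\langle b,u\rangle|u|^2}{n+2}+E_0(u),\qquad \frac{3|b|^2}{n+2}+\gamma^2\le\tau^2,\qquad\gamma:=\|E_0\|,
$$
in which $E_0$ has zero partial trace. The first summand has norm at most $3|b|/(n+2)=O(n^{-1/2})$ as a trilinear form.

Put $\ell=\sqrt{2\log k}$, $\beta=b/\ell^2$ and $\Delta=1-|\beta|^2$. Since $\ell^4\ge4c^2n$,
$$
|\beta|^2\le\frac{n+2}{n}\cdot\frac{c_\kappa^2}{c^2}\Big(1-\frac{\gamma^2}{\tau^2}\Big).
$$
For large $n$, it follows that $\Delta\ge\gamma^2/\tau^2$ and that $\Delta$ is bounded below by a positive constant depending only on $c$ and $\kappa$. Define
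$$
t_*=2+\log(1+4/\Delta).
$$
Then $t_*=O(1)$. Moreover $\gamma t_*^2\le\tau\sqrt\Delta\,t_*^2$, and $\sqrt\Delta\,t_*^2$ is bounded by an absolute constant for $0<\Delta\le1$. We fix $\kappa_0$ so that
$$
\gamma t_*^2\le10^{-8}. \tag{6}
$$

**Step 2: Gaussian estimates.** Rescaling space and time, we may replace (4) by
$$
\dot v=\langle e,v\rangle^2e+E[v],\qquad v(0)=g_j/\ell .
$$
Let $g^\perp$ be the component of $g_j$ orthogonal to $e$, and put $\tilde g=g^\perp/\ell$. With probability $1-O(1/k)$, every column satisfies
$$
|\langle e,g_j\rangle|\le2\ell,\quad |g^\perp|\le\sqrt n+2\ell,\quad\|E_0(g^\perp,\cdot,\cdot)\|\le3\gamma\ell,\quad|E_0[g^\perp]|\le5\gamma\ell^2 .
$$
The first three bounds follow from Gaussian concentration for Lipschitz functions. For the fourth, $\mathbb E|E_0[g^\perp]|^2\le3\gamma^2$ because $E_0$ is traceless. Gaussian hypercontractivity gives $\|Q\|_{L^p}\le(p-1)\|Q\|_{L^2}$ for $p\ge2$ and Euclidean-valued polynomials $Q$ of degree at most two (see Janson 1997, Chapter 5). Markov's inequality with $p=\ell^2$ then bounds the failure probability by $k^{-2}$ per column.

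On this event, $|E[\tilde g]|\le6|\beta|+5\gamma+o(1)\le7$. The matrix $E(\tilde g,\cdot,\cdot)$ has operator norm at most $3\gamma+o(1)$, and $E$ has trilinear norm at most $\gamma+o(1)$. Hence, for some $\nu=4\gamma+o(1)$ that also bounds this trilinear norm,
$$
|E[\tilde g+v']|\le8+\nu|v'|^2\quad\text{for all }v'\in\mathbb R^n,\qquad \nu t_*^2\le10^{-7}. \tag{7}
$$

Call the column with the largest $\langle e,g_j\rangle$ the *leader*. Its component $g^\perp$ is still a standard Gaussian vector on $e^\perp$. Since $E[e]=0$, we have $\mathbb E|E[g^\perp]-b|^2\le2\tau^2$. Also $\mathbb E\|E(g^\perp,\cdot,\cdot)\|^2\le\tau^2$. With probability $1-o(1)$ the leader therefore satisfies
$$
\langle e,v(0)\rangle=1+o(1),\qquad |E[\tilde g]-\beta|=o(1),\qquad\|E(\tilde g,\cdot,\cdot)\|=o(1). \tag{8}
$$

**Step 3: every blow-up by time $t_*$ occurs in $\mathcal K$.** Write $v=\tilde g+ye+z$, with $z\perp e$ and $z(0)=0$. Then
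$$
|\dot y-y^2|\le|E[v]|,\qquad|\dot z|\le|E[v]| .
$$
Put $y_*=1000t_*$. As long as $t\le t_*$ and $y\le y_*$, a continuity argument with (7) gives $|E[v]|<9$, $|z|\le9t$ and $y\ge-3$. A column that blows up by time $t_*$ must therefore first reach $y=y_*$, and at that moment $|z|\le y/100$.

In the region where $y\ge y_*$ and $|z|\le y/100$, (7) gives $|E[v]|\le y^2/200$. Thus $\dot y>y^2/2$ and $|\dot z|<\dot y/100$, so the region is invariant. The column blows up within a further time $2/y_*<1$. Since $\tilde g$ is fixed, its angle with $e$ is eventually below $0.02$, and it lies in $\mathcal K$.

**Step 4: the leader blows up by time $t_*$.** Put $\beta_1=\langle\beta,e\rangle$ and $\phi=|\beta-\beta_1e|$. Since $E[e]=0$,
$$
E[ye+z]=2yE(e,z,\cdot)+E[z],\qquad\langle e,E[ye+z]\rangle=E(e,z,z).
$$
While $t\le t_*$ and $y\le y_*$, (7) and (8) give
$$
|\dot z|\le\phi+o(1)+3\nu y_*|z|\le\phi+o(1)+|z|/t_* .
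$$
Grönwall's inequality yields $|z|\le2t_*\phi+o(1)$, and so $\nu|z|^2\le\phi^2/2+o(1)$. Using $\beta_1\ge-(1+\beta_1^2)/2$, we obtain
$$
\dot y\ge y^2+\beta_1-\tfrac12\phi^2-o(1)\ge y^2-1+\tfrac12\Delta-o(1).
$$
Since $y(0)=1+o(1)$, the increment $\varphi=y-y(0)$ stays nonnegative and satisfies $\dot\varphi\ge\Delta/4+\varphi+\varphi^2$. Hence $y$ reaches $y_*$ within time
$$
\int_0^\infty\frac{d\varphi}{\Delta/4+\varphi+\varphi^2}\le\log(1+4/\Delta)+1=t_*-1 .
$$
By Step 3, the leader blows up before $t_*$, and whichever column blows up first does so in $\mathcal K$. ∎

## 4 Conclusion

For general well-conditioned objectives, the warm start of Li and Li cannot be replaced by a small random start at any polynomial width, even when the minimizer has rank one. For $1<\kappa\le\kappa_0$, a small constant stepsize and vanishing initialization, the worst-case width is $\exp((c_\kappa+o(1))\sqrt n)$. The difficulty comes from the method, since the objectives are strongly convex and can be minimized directly over tensors.

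The lower bound does not address large initialization or methods that re-initialize columns. The upper bound produces an accurate iterate, without asserting convergence of the whole sequence or giving a rate in $\epsilon$. We have not optimized $\kappa_0$, and the true threshold for large $\kappa$ remains open.

## A Proof of Theorem 1

We use the notation of Section 2.2. Constants may depend on $\kappa,\tau',\zeta,\mu$. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $k$, $\eta$, $\epsilon$ and the iteration.

Divide every column by $a^{1/3}$, and hence $T$ by $a$. **Both appendices use these rescaled variables.** One step becomes
$$
u_j^+=u_j+\theta S[u_j],\qquad S=B(Y/a-T),\qquad\theta=\frac{3\eta a^{4/3}}{\lambda_{\min}(B)}\le3a^{4/3}.
$$
The definition of $B$ gives $BY=y^3-3hy|x|^2+aG$ and $BW=W+aY+V$. For $0\le q\le1$, the value of $S$ at $T=(1-q)W$ is therefore
$$
R_q=qw^3+3w\,z^\top Dz+3\mu s|x|^2+H(z),
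$$
where
$$
D=\operatorname{diag}\big(4\mu(2q-1),-\mu,\dots,-\mu\big),\qquad H(z)=Ky^3-3Ly|x|^2,
$$
$$
K=1/a-a(1-q),\qquad L=h/a=h^{-1/4}.
$$
The choice $a=h^{5/4}$ ensures that, for large $n$,
$$
2L\le K\le1/a,\qquad\theta/a=o(1),\qquad\theta L^2=o(1),\qquad L^{3/2}K^{-1/2}=o(1). \tag{9}
$$

Put $\rho=\mu a/3$ and define the trap
$$
\mathcal C=\{u:\ w>0,\ |z|\le\mu w,\ y\le\rho w\}.
$$
Call $g$ *typical* if the coordinates of $g/\sqrt n$ satisfy
$$
|w|,\ |s|,\ \big||x|-1\big|\le n^{-1/8},\qquad|y|\le(1-\zeta)\sqrt h\,|x| .
$$
We need three lemmas, each valid for large $n$.

**Lemma 3 (Entering the trap).** *There is a constant $C_1$ with the following property. If $k\epsilon^3\le n^{-2}$ and every $g_j$ is typical, then at some iteration all columns lie in $\mathcal C$. Up to and including that iteration, all columns have norm at most $C_1\epsilon a^{-1/3}$.*

**Lemma 4 (One step in the trap).** *There is a constant $C_2$ with the following property. Let $u\in\mathcal C$ with $w\le2$. Let $u^+=u+\theta S[u]$, where $\xi:=\|S-R_q\|\le a^2$ for some $q\in[0,1]$. Then $u^+\in\mathcal C$, and*
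$$
w^+=w(1+\theta w\beta)\quad\text{with}\quad|\beta-q|\le|z|^2/w^2+2\xi, \tag{10}
$$
$$
\frac{|z^+|^4}{w^+}\le\frac{|z|^4}{w}-\mu\theta|z|^4+C_2\theta\xi^4w^4. \tag{11}
$$

**Lemma 5 (Staying in the trap).** *There is a constant $C_0\ge1$ with the following property. If at some iteration all columns lie in $\mathcal C$ and $\sum_jw_j^3\le n^{-C_0}$, then $\|T\|\le2$ from that iteration on.*

*Proof of Theorem 1.* By Gaussian tail bounds, a given $g_j$ fails to be typical with probability at most
$$
2\exp\Big(-\tfrac12(1-\zeta)^2(1-n^{-1/8})^2hn\Big)+e^{-\Omega(n^{3/4})}.
$$
Since $hn/2\ge\tau'\sqrt{n/12}$ and $(1-\zeta)^2\tau'>\sqrt{12}\,c$, this is at most $e^{-c\sqrt n}$ for large $n$. All the $g_j$ are therefore typical with probability at least $1-ke^{-c\sqrt n}$.

Take $C=C_0+1$. Up to the iteration given by Lemma 3,
$$
\|T\|\le\sum_j|u_j|^3\le C_1^3k\epsilon^3/a\le n^{-C_0}.
$$
Lemma 5 then gives $\|T\|\le2$ forever. In the original variables, $\|T_i\|\le2a\le n^{-1/2}$. ∎

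## B Proofs of Lemmas 3, 4 and 5

### B.1 Proof of Lemma 3

**A reference flow.** On $\mathbb R^3$, let $G_0=w^3+12\mu ws^2+3\mu(s-w)\varrho^2$. Consider the flow $\dot v=G_0[v]$ started at $(0,0,1)$:
$$
\dot w=w^2+4\mu s^2-\mu\varrho^2,\qquad\dot s=8\mu ws+\mu\varrho^2,\qquad\dot\varrho=2\mu(s-w)\varrho. \tag{12}
$$
We claim that $(1,0,0)$ is the only unit vector with $G_0[v]=\lambda v$ and $\lambda>0$.

- If $\varrho\ne0$, then $\lambda=2\mu(s-w)$. Adding the first two equations gives $(1+2\mu)w^2+8\mu ws+2\mu s^2=0$. This form is positive definite, so $w=s=\lambda=0$, a contradiction.
- If $\varrho=0$ and $s\ne0$, then $\lambda=8\mu w$. The first equation gives $(1-8\mu)w^2+4\mu s^2=0$, which is impossible.

The remaining candidates are $(\pm1,0,0)$, and only the positive sign has $\lambda>0$.

After a change of time, $v/|v|$ follows the gradient ascent flow of $G_0$ on the sphere. Each finite time of the spherical flow corresponds to a time within the existence interval of (12). The starting point has value zero and is not critical, so every limit point is a critical point of positive value. Hence $v/|v|\to(1,0,0)$.

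Fix a time $t_1>0$ at which $\sqrt{s^2+\varrho^2}<\mu w/2$. On $[0,t_1]$ the solution is bounded, and $\varrho$ is bounded below by some $\varrho_0>0$.

**Comparison with gradient descent.** Divide the columns further by $\epsilon a^{-1/3}$. They now start at $g_j/\sqrt n$ and take steps of size $\theta'=\theta\epsilon a^{-1/3}\le\theta$. For each column put $\upsilon=y/(\sqrt h\,|x|)$. We show by induction, for all $i$ with $i\theta'\le t_1$, that every column satisfies two conditions:

- $(w,s,|x|)$ is within $\varrho_0/2$ of the solution of (12) at time $i\theta'$;
- $\upsilon\in[-2,1-\zeta]$.

Under these conditions the columns are bounded, so $\|S-R_1\|=O(k\epsilon^3/a)\le a^2$. Also $y^2=O(h)$ and $L|y|=O(h^{1/4})$. Thus $(w,s,|x|)$ follows Euler's scheme for (12) with an $o(1)$ error in the vector field. Its initial error is $o(1)$. By the discrete Grönwall inequality it stays within $o(1)$ of the solution, which preserves the first condition.

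The signal coordinate obeys
$$
y^+=y+\theta'\big[(y^2-h|x|^2)/a-2\mu wy+O(a^2)\big].
$$
Since $|x^+|=|x|(1+O(\theta'))$ and $\theta'h^{-3/4}=o(1)$, this gives
$$
\upsilon^+=\upsilon+\theta'\big[h^{-3/4}|x|(\upsilon^2-1)+O(1)\big].
$$
The increments are $o(1)$. They are positive on $[-2,-\frac32]$, and on $[-\frac12,1-\zeta]$ they are at most $-c'\theta'h^{-3/4}$ for a constant $c'>0$. This preserves the second condition. It also shows that $\upsilon$ becomes negative within time $O(h^{3/4})$ and remains negative.

At iteration $\lfloor t_1/\theta'\rfloor$, every column therefore has $y<0$, $|y|=o(1)$, $w>0$ and $|z|\le\mu w$. So every column lies in $\mathcal C$. ∎

### B.2 Proof of Lemma 4

We first note that
$$
H(z)+\tfrac12K|y|^3\le\tfrac12\mu w|z|^2\qquad\text{on }\mathcal C. \tag{13}
$$
For $y>0$, the left side is at most $\frac32K\rho wy^2$, and $K\rho\le\mu/3$. For $y\le0$, it equals $3L|y||x|^2-\frac12K|y|^3$. Maximizing over $|y|$ bounds this by $3L^{3/2}K^{-1/2}|x|^3$, and (9) applies.

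Put $\vartheta=\theta w$ and $\sigma=|z|/w$. The vector $(S-R_q)[u]$ has norm at most $2\xi w^2$.

**The coordinate $w$.** The $w$-component of $R_q[u]$ is $qw^2+z^\top Dz$, which gives (10). In particular $\beta\ge q-\mu/2$ and $w^+>0$.

**The coordinates $z$.** Let $\tilde z=z+\theta H[z]$. We have $\langle z,H[z]\rangle=H(z)$, and
$$
|H[z]|^2=(Ky^2-L|x|^2)^2+4L^2y^2|x|^2\le K^2y^4+L^2|x|^4 .
$$
By (9), $|\tilde z-z|=o(1)|z|$ and $\theta K|y|\le1$. Using (13),
$$
|\tilde z|^2\le|z|^2+2\theta\big(H(z)+\tfrac12K|y|^3\big)+\theta^2L^2|x|^4\le|z|^2\big(1+\vartheta(\mu+o(1))\big).
$$
The update can be written as
$$
z^+=(I+2\vartheta D)\tilde z+2\vartheta D(z-\tilde z)+\theta\,(3\mu s|x|^2)[z]+r,\qquad |r|\le2\vartheta\xi w .
$$
Here $0\preceq I+2\vartheta D\preceq(1+\vartheta(16\mu q-2\mu))I$. The second term has norm $o(1)\vartheta|z|$, and the third has norm at most $2\mu^2\vartheta|z|$. Since $\mu\le1/128$, we obtain
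$$
|z^+|\le|z|\big(1+\vartheta(q/8-\mu)\big)+2\vartheta\xi w. \tag{14}
$$
Together with $\beta\ge q-\mu/2$ and $\xi\le a^2$, this implies $|z^+|\le\mu w^+$.

**The coordinate $y$.** We have
$$
y^+\le y+\theta(Ky^2-2\mu wy+2\xi w^2).
$$
By (9), the right side is increasing in $y$ on $|y|\le\mu w$. Substituting $y=\rho w$ gives
$$
y^+\le\rho w\big(1+\vartheta(\mu/3-2\mu+2\xi/\rho)\big)\le\rho w(1-\mu\vartheta)\le\rho w^+ .
$$
Hence $u^+\in\mathcal C$.

**The potential.** Put $b_1=1+\vartheta(q/8-\mu)$ and $b_2=\vartheta\mu/2$. Then (14) reads $|z^+|/w\le b_1\sigma+b_2(4\xi/\mu)$. By convexity of the fourth power,
$$
\frac{|z^+|^4}{w^+}\le w^3\,\frac{(b_1+b_2)^3}{1+\vartheta\beta}\Big(b_1\sigma^4+b_2(4\xi/\mu)^4\Big).
$$
The coefficient of $w^3\sigma^4$ is $1+\vartheta(q/2-5\mu/2-\beta+o(1))$, which is at most $1-\mu\vartheta$. The remaining term is $O(\vartheta\xi^4w^3)$. This proves (11). ∎

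### B.3 Proof of Lemma 5

Write $\sigma_j=|z_j|/w_j$, and define
$$
q=1-\sum_jw_j^3,\qquad\Psi=\sum_jw_j^3\sigma_j^4,\qquad N=\sum_jw_j^4,\qquad\Gamma=\sum_j|z_j|^4 .
$$
Suppose that all columns lie in $\mathcal C$ and $q\ge0$. Then $\|u_j^{\otimes3}-w_j^3W\|\le2w_j^3\sigma_j$, so Hölder's inequality gives
$$
\|T-(1-q)W\|\le2\Psi^{1/4},\qquad\sum_jw_j^3\sigma_j^2\le\Psi^{1/2}. \tag{15}
$$
Put $\omega=a^3$ and $\Lambda=C_2(2\kappa)^4$. Choose $C_0\ge1$ so that $n^{-C_0}\le\omega^5(\omega/2)^\Lambda$ for large $n$.

**Phase I: $q\ge\omega$.** We show by induction that the columns remain in $\mathcal C$ and that $\Psi q^\Lambda\le n^{-C_0}$. Both statements hold initially.

Under these hypotheses $\Psi\le\omega^5$. By (15),
$$
\xi=\|S-R_q\|\le2\kappa\Psi^{1/4}\le\min(a^2,q/8).
$$
Lemma 4 keeps the columns in $\mathcal C$. Summing (11) over the columns gives
$$
\Psi^+\le\Psi-\mu\theta\Gamma+\Lambda\theta N\Psi. \tag{16}
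$$

By (10) and the inequality $\sigma^2\le q/4+\sigma^4/q$, we have $\beta_j\ge q/2-\sigma_j^4/q$. Bernoulli's inequality then gives
$$
q^+\le q-3\theta\sum_jw_j^4\beta_j\le q\big(1-\theta N+3\theta\Gamma/q^2\big). \tag{17}
$$
In the other direction, (10), (15) and $w_j\le1$ give
$$
q-q^+\le4\theta\sum_jw_j^4|\beta_j|\le4\theta\big(q+2\xi+\Psi^{1/2}\big)\le q/2 .
$$

If $\Psi=0$, then $\Psi^+=0$ by (16). Otherwise, (16) and (17) yield
$$
\Psi^+(q^+)^\Lambda\le\Psi q^\Lambda\exp\Big(\theta\Gamma\Big(\frac{3\Lambda}{q^2}-\frac\mu\Psi\Big)\Big)\le\Psi q^\Lambda,
$$
because $\Psi\le\omega^5$ and $q\ge\omega$. This completes the induction.

By (15), $\|T\|\le2$ throughout this phase, so we are done if it never ends. Otherwise, at the first iteration with $q<\omega$, the columns lie in $\mathcal C$ and
$$
\omega/2\le q<\omega,\qquad\Psi\le\omega^5,\qquad\|T-W\|\le2\omega. \tag{18}
$$

**Phase II.** Let $F(T)=\frac12\langle T-Y/a,\,B(T-Y/a)\rangle$, so that $S=-\nabla F(T)$. Since $-\nabla F(W)=R_0$ and $\langle R_0,W\rangle=0$,
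$$
F(T)-F(W)=-\sum_jR_0(u_j)+\tfrac12\langle T-W,B(T-W)\rangle. \tag{19}
$$
At $q=0$ we have $D\preceq-\mu I$. Using (13) for the upper bound and (9) for the lower bound,
$$
-w|z|^2/a\le R_0(u)\le\big(-3\mu+3\mu^2+\tfrac12\mu\big)w|z|^2\le0\qquad\text{on }\mathcal C. \tag{20}
$$
At the iteration (18), it follows from (15), (19) and (20) that
$$
F(T)-F(W)\le\omega^{5/2}/a+2\kappa\omega^2\le3\kappa\omega^2 .
$$
We show that this bound persists, together with membership of all columns in $\mathcal C$.

If both hold, then (19) and (20) give $\|T-W\|\le3\kappa\omega$. Hence $\|T\|\le2$, $\sum_jw_j^3\le2$, and $\|S-R_0\|\le3\kappa^2\omega\le a^2$. Lemma 4, applied with the parameter $q=0$, keeps all columns in $\mathcal C$.

It remains to check that $F$ does not increase. Let $d_j=\theta S[u_j]$. Since $\|S\|=O(1/a)$ and $\theta/a=o(1)$, we have $|d_j|\le|u_j|$, and
$$
\langle S,T^+-T\rangle=\sum_j\Big(\frac3\theta|d_j|^2+3S(u_j,d_j,d_j)+S(d_j)\Big)\ge\frac2\theta\sum_j|d_j|^2 .
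$$
Moreover $\sum_j|u_j|^4=O(1)$, so
$$
\|T^+-T\|^2\le\Big(7\sum_j|u_j|^2|d_j|\Big)^2=O(1)\sum_j|d_j|^2 .
$$
Since $\theta=o(1)$, we conclude that
$$
F(T^+)-F(T)\le-\langle S,T^+-T\rangle+\tfrac\kappa2\|T^+-T\|^2\le0 .
$$
This completes the induction and the proof of Lemma 5. ∎
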